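\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\sign}{sign}

\title{Approximating a Bregman Divergence with One Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Bregman divergence depends on both the values and the gradient of a convex function, so approximating it requires control of both. Siahkamari, Xia, Saligrama, Casta\~n\'on and Kulis proved that a maximum of $K$ affine functions approximates the divergence of any smooth convex function on a $d$-dimensional cube to within $\mathcal{O}(K^{-1/d})$, away from the boundary. Most of their proof is a geometric argument that bounds the gradient error. We show that this argument can be removed. The identity needed for the divergence error already gives the gradient bound when it is evaluated at one point. The resulting proof takes four displayed formulas, uses no auxiliary lemma, and improves every constant in the theorem.
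\end{abstract}

\section{Introduction}

Bregman divergences give a common language for many measures of dissimilarity, among them the squared Euclidean distance and relative entropy. Each comes from a convex generator $\phi$ through the formula
\[
D_\phi(\bm x,\bm y)=\phi(\bm x)-\phi(\bm y)-\langle\nabla\phi(\bm y),\bm x-\bm y\rangle .
\]
To learn such a divergence from data, Siahkamari et al.~\cite{sxsck} replace $\phi$ by a \emph{max-affine} function $h$, that is, a maximum of $K$ affine functions. Their approximation theorem \cite[Theorem~1]{sxsck} justifies this choice: a single $h$ approximates the values, the gradient and the divergence of $\phi$. That theorem is our subject. We do not revisit the statistical bounds of~\cite{sxsck}.

The difficulty lies in the gradient. The natural $h$ is the maximum of the tangent planes of $\phi$ at the points of a grid. However, the plane that is highest at $\bm y$ may come from a grid point far from $\bm y$, so the Lipschitz bound on $\nabla\phi$ does not directly control its slope. Our proof never asks which plane is highest. For a subgradient $\bm g$ of $h$ at $\bm y$, the error $D_\phi-D_h$ is the linear term $\langle\bm g-\nabla\phi(\bm y),\bm x-\bm y\rangle$ plus a difference of value errors. Near $\bm y$, the divergence $D_\phi$ is small and $D_h$ is nonnegative, which forces the linear term to have a small slope. A small slope then keeps the error small on the whole cube.

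In summary, we
\begin{itemize}
\item Prove all three parts of the approximation theorem, under the same hypotheses, with a single substitution in place of the geometric argument.
\item Lower the three error constants from $4,16,36$ to $2,2,4$, and make the excluded boundary layer four times thinner.
\item Check that the shorter argument loses almost nothing: for the grid construction, its value and gradient bounds are attained and its divergence bound is asymptotically attained.
\end{itemize}
The theorem is stated in Section~\ref{sec:analysis} and proved in the appendix.

\section{Related work}

The only earlier proof of the full theorem that we know is the original one \cite[Appendix~A2]{sxsck}. We keep its grid, its tangent planes and its expansion of $D_\phi-D_h$, which is used there only after the gradient bound has been established. For function values alone, the rate $K^{-2/d}$ was known before; see Bal\'azs, Gy\"orgy and Szepesv\'ari~\cite{bgs}. Recently, Park and Kim \cite[Proposition~6.5]{pk} obtained the rate $K^{-1/d}$ for tangent-plane approximation in the Sobolev norms $W^{1,p}$. They assume smoothness on a neighborhood of the domain and allow constants that depend on the dimension, so their statement does not contain the one proved here.

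The device of bounding a difference of gradients by taking a short step in its direction is classical, and we claim no credit for it. It is the standard way to prove that
\[
\|\nabla\phi(\bm x)-\nabla\phi(\bm y)\|_2^2\le 2L\,D_\phi(\bm x,\bm y)
\]
for a convex function with $L$-Lipschitz gradient on all of Euclidean space \cite[Theorem~2.1.5]{nesterov}. Devolder, Glineur and Nesterov~\cite{dgn} give related estimates for inexact gradients. The closest calculation to ours is that of Wachsmuth and Wachsmuth \cite[Theorem~3.1, (ii)$\Rightarrow$(iv)]{ww}, who compare the gradients of one function at two nearby points, in an arbitrary norm. We compare two functions at one point. Our contribution is to observe that this can be done inside the expansion of $D_\phi-D_h$, so that no separate gradient argument is needed.

Quoting the displayed inequality would not prove the theorem, whose hypotheses concern only a domain containing the cube. Drori~\cite{drori} showed that the inequality can fail on a proper convex subset of $\mathbb{R}^d$. His local version requires the two points to be close, which we do not know for $\bm y$ and the contact point of its highest plane. None of the results in this section is used in our proof.

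\section{Problem Formulation and Approach}

Fix $R>0$ and write $\mathcal{B}(R)=[-R,R]^d$. We are given a differentiable convex function $\phi$ on a convex set $\Omega\supset\mathcal{B}(R)$. Distances between points are measured in $\|\cdot\|_\infty$, and distances between gradients in $\|\cdot\|_1$.

\subsection{Max-affine generators}

A max-affine function with $K$ hyperplanes has the form $h(\bm x)=\max_{1\le k\le K}(\langle\bm a_k,\bm x\rangle+b_k)$. Hyperplanes may be repeated. Since $h$ need not be differentiable, its divergence involves the choice of a subgradient $\bm g\in\partial h(\bm y)$:
\[
D_h(\bm x,\bm y)=h(\bm x)-h(\bm y)-\langle\bm g,\bm x-\bm y\rangle .
\]
By the definition of a subgradient, $D_h(\bm x,\bm y)\ge0$ for every $\bm x$. Our bounds hold for every choice of $\bm g$.

\subsection{Analysis}\label{sec:analysis}

\textbf{Approximation Guarantees.} Given an integer $K\ge1$, put
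\[
n=\lfloor K^{1/d}\rfloor,\qquad \epsilon=R/n\le 2RK^{-1/d}.
\]
The inequality holds because $\lfloor t\rfloor\ge t/2$ for $t\ge1$.

\begin{theorem}\label{thm:main}
Let $\phi$ be convex and $\beta$-smooth on $\mathcal{B}(R)$, meaning that $\|\nabla\phi(\bm x)-\nabla\phi(\bm y)\|_1\le\beta\|\bm x-\bm y\|_\infty$ there. Then some max-affine $h$ with $K$ hyperplanes satisfies the following bounds for all $\bm x\in\mathcal{B}(R)$, $\bm y\in\mathcal{B}(R-\epsilon)$ and $\bm g\in\partial h(\bm y)$.

\noindent 1) Values:
\[
0\le\phi(\bm x)-h(\bm x)\le\tfrac12\beta\epsilon^2\le2\beta R^2K^{-2/d}.
\]
2) Subgradients:
\[
\|\bm g-\nabla\phi(\bm y)\|_1\le\beta\epsilon\le2\beta RK^{-1/d}.
\]
3) Divergences:
\[
|D_\phi(\bm x,\bm y)-D_h(\bm x,\bm y)|\le2\beta R\epsilon\le4\beta R^2K^{-1/d}.
\]
\end{theorem}

The proof is in Appendix~A1.

\medskip\noindent
\textbf{Discussion of Theorem~\ref{thm:main}:} In~\cite{sxsck}, parts 2 and 3 hold outside a boundary layer of width at most $8RK^{-1/d}$; the proof there uses the width $4R/n$. Our layer has width $R/n$, and only the second argument of the divergence has to avoid it. Since our constants are also smaller (Table~\ref{tab:constants}), Theorem~\ref{thm:main} implies the original theorem for every $K$ and $d$.

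\begin{table}[h]
\centering
\caption{Constants in the approximation theorem, in the units shown.}\label{tab:constants}
\begin{tabular}{lcccc}
\toprule
 & Values & Subgradients & Divergences & Boundary layer\\
 & $\beta R^2K^{-2/d}$ & $\beta RK^{-1/d}$ & $\beta R^2K^{-1/d}$ & $RK^{-1/d}$\\
\midrule
Siahkamari et al.~\cite{sxsck} & 4 & 16 & 36 & 8\\
Theorem~\ref{thm:main} & 2 & 2 & 4 & 2\\
\bottomrule
\end{tabular}
\end{table}

\noindent
\textbf{Comparison of the proofs:} The original proof of part 2 has four stages:
\begin{enumerate}
\item[i)] It introduces a second radius $\delta$ and derives an inequality for each grid point within $\delta$ of $\bm y$.
\item[ii)] It takes convex combinations of these inequalities.
\item[iii)] It finds a grid point near each of the $2^d$ corners of the cube of radius $\delta$ about $\bm y$, and argues from a planar figure that their convex hull contains a cube of radius $\delta-2\epsilon$.
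\item[iv)] It applies a norm-duality lemma and chooses $\delta$.
\end{enumerate}
Here all four are replaced by line~\eqref{eq:gradient}, a special case of an identity that both proofs need for part 3. No work is moved elsewhere, as parts 1 and 3 each take one line.

\medskip\noindent
\textbf{What the argument uses:} The grid and the tangent planes serve only to prove part 1. Parts 2 and 3 follow for \emph{every} convex $h$ that satisfies part 1, whether or not it touches $\phi$ anywhere.

\subsection{Conclusions}

For a smooth convex generator and a convex approximant, closeness of values already implies closeness of subgradients and of divergences away from the boundary. Both implications come from one identity, evaluated first at a nearby point and then at an arbitrary one.

\section*{Appendix}

The appendix has two parts:
\begin{itemize}
\item The complete proof of Theorem~\ref{thm:main} (A1)
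\item An example, not needed for the proof, on the tightness of the bounds (A2)
\end{itemize}

\subsection*{A1 Approximation Guarantees}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $\bm x,\bm y\in\mathcal{B}(R)$, convexity and $\beta$-smoothness give
\begin{equation}\label{eq:taylor}
0\le D_\phi(\bm x,\bm y)
=\int_0^1\big\langle\nabla\phi(\bm y+t(\bm x-\bm y))-\nabla\phi(\bm y),\,\bm x-\bm y\big\rangle\,dt
\le\tfrac12\beta\|\bm x-\bm y\|_\infty^2 .
\end{equation}
Cut $\mathcal{B}(R)$ into $n^d\le K$ cubes of side $2\epsilon$, and let $h$ be the maximum of the tangent planes $\phi(\bm c)+\langle\nabla\phi(\bm c),\cdot-\bm c\rangle$ at their centers $\bm c$. The error $e=\phi-h$ is then $e(\bm x)=\min_{\bm c}D_\phi(\bm x,\bm c)$. Every point of $\mathcal{B}(R)$ is within $\epsilon$ of a center, so \eqref{eq:taylor} gives $0\le e\le\frac12\beta\epsilon^2$ on $\mathcal{B}(R)$. This is part 1.

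Now fix $\bm y\in\mathcal{B}(R-\epsilon)$ and $\bm g\in\partial h(\bm y)$, and put $\bm v=\bm g-\nabla\phi(\bm y)$. Subtracting the definitions of the two divergences, we have for every $\bm x\in\mathcal{B}(R)$
\begin{equation}\label{eq:identity}
D_\phi(\bm x,\bm y)-D_h(\bm x,\bm y)=e(\bm x)-e(\bm y)+\langle\bm v,\bm x-\bm y\rangle .
\end{equation}

First take $\bm x=\bm y+\epsilon\sign(\bm v)\in\mathcal{B}(R)$, with the sign applied to each coordinate. The last term of \eqref{eq:identity} equals $\epsilon\|\bm v\|_1$. Since $D_h(\bm x,\bm y)\ge0$ and $e(\bm x)\ge0$,
\begin{equation}\label{eq:gradient}
\epsilon\|\bm v\|_1\le D_\phi(\bm x,\bm y)+e(\bm y)\le\beta\epsilon^2 ,
\end{equation}
where the second inequality uses \eqref{eq:taylor} and part 1. This is part 2.

Then take any $\bm x\in\mathcal{B}(R)$. Both $e(\bm x)$ and $e(\bm y)$ lie in $[0,\frac12\beta\epsilon^2]$, and $\|\bm x-\bm y\|_\infty\le2R-\epsilon$. Hence \eqref{eq:identity} and part 2 give
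\begin{equation}\label{eq:divergence}
|D_\phi(\bm x,\bm y)-D_h(\bm x,\bm y)|\le\tfrac12\beta\epsilon^2+\beta\epsilon(2R-\epsilon)\le2\beta R\epsilon .
\end{equation}
This is part 3.
\end{proof}

\subsection*{A2 Tightness for the squared Euclidean distance}

Let $n\ge2$ and $\phi(\bm x)=\frac{\beta}{2d}\|\bm x\|_2^2$. This function is $\beta$-smooth because $\|\cdot\|_1\le d\|\cdot\|_\infty$. For the function $h$ of A1 we have $e(\bm x)=\frac{\beta}{2d}\min_{\bm c}\|\bm x-\bm c\|_2^2$.

Write $\bm 1$ for the all-ones vector, and take $\bm x=-R\bm 1$ and $\bm y=(R-2\epsilon)\bm 1\in\mathcal{B}(R-\epsilon)$. Both points are corners of small cubes, so $e(\bm x)=e(\bm y)=\frac12\beta\epsilon^2$. The center $\bm c=\bm y-\epsilon\bm 1$ is among those nearest to $\bm y$, so $\bm g=\nabla\phi(\bm c)$ belongs to $\partial h(\bm y)$. For this choice $\bm v=-\frac{\beta\epsilon}{d}\bm 1$, and \eqref{eq:identity} yields
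\[
\|\bm v\|_1=\beta\epsilon,\qquad
D_\phi(\bm x,\bm y)-D_h(\bm x,\bm y)=\beta\epsilon(2R-2\epsilon)=\Big(1-\frac1n\Big)\,2\beta R\epsilon .
\]
Thus, for this construction and in every dimension, the bounds $\frac12\beta\epsilon^2$ and $\beta\epsilon$ are attained, and the bound $2\beta R\epsilon$ is attained up to the factor $1-1/n$.

\begin{thebibliography}{9}

\bibitem{bgs}
Bal\'azs, G., Gy\"orgy, A., and Szepesv\'ari, C. (2015).
Near-optimal max-affine estimators for convex regression.
In \emph{Proceedings of AISTATS}, PMLR 38:56--64.

\bibitem{dgn}
Devolder, O., Glineur, F., and Nesterov, Y. (2014).
First-order methods of smooth convex optimization with inexact oracle.
\emph{Mathematical Programming}, 146:37--75.

\bibitem{drori}
Drori, Y. (2020).
On the properties of convex functions over open sets.
\emph{Journal of Convex Analysis}, 27(4):1303--1314.

\bibitem{nesterov}
Nesterov, Y. (2004).
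\emph{Introductory Lectures on Convex Optimization: A Basic Course}. Kluwer.

\bibitem{pk}
Park, Y. and Kim, Y. (2026).
Structure-preserving neural approximation of convex, semiconvex, and quasiconvex functions.
arXiv:2611.24325.

\bibitem{sxsck}
Siahkamari, A., Xia, X., Saligrama, V., Casta\~n\'on, D., and Kulis, B. (2020).
Learning to approximate a Bregman divergence.
In \emph{Advances in Neural Information Processing Systems 33}. arXiv:1905.11545.

\bibitem{ww}
Wachsmuth, D. and Wachsmuth, G. (2022).
A simple proof of the Baillon--Haddad theorem on open subsets of Hilbert spaces.
arXiv:2204.00282.

\end{thebibliography}

\end{document}
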